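# On the optimality of the Wasserstein prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jeffreys prior asymptotically maximises the information that an exactly recorded sample provides about the parameter of a regular model. We prove the corresponding result for the Wasserstein prior. If $n$ observations carry unknown errors of root mean square $\epsilon$, with $n^{-1/2}\ll\epsilon\ll1$, then the priors that maximise the worst-case information converge to the Wasserstein prior. The result covers identifiable, non-degenerate models that are Lipschitz in the Wasserstein-2 distance on a compact parameter set, in any dimension, and requires no likelihood. We also solve the critical case $\epsilon\asymp n^{-1/2}$. It produces a new family of invariant priors, which joins the Wasserstein prior to the Jeffreys prior in regular models.

## 1 Introduction

Invariance under reparameterisations does not single out an objective prior, since every Riemannian metric on a model has an invariant volume. The stronger argument for the Jeffreys prior $\pi_J$ is that it solves an optimisation problem. Bernardo (1979) proposed choosing the prior that maximises, for large samples, the mutual information between the parameter and the data. For a regular model with compact parameter set $\Theta\subset\mathbb R^d$ and Fisher information matrix (FIM) $I_F$, and a prior $\pi$ with positive continuous density, Clarke and Barron (1990, 1994) proved that

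$$
I(\theta;X_1,\dots,X_n)=\frac d2\log\frac{n}{2\pi e}+\log\int_\Theta\sqrt{\det I_F}-\mathrm{KL}(\pi\|\pi_J)+o(1).\tag{1}
$$

Non-regular models require other arguments and lead to other priors (Ghosal and Samanta, 1997; Berger et al., 2009; Shemyakin, 2014).

Li and Rubio (2022) introduced the *Wasserstein prior* $\pi_W\propto\sqrt{\det W}$, where $W$ is the Wasserstein information matrix (WIM) of Li and Zhao (2023). This prior is invariant, and it exists for many models that have no FIM. They proved posterior propriety in several examples, claimed no optimality property, and called for a theoretical account of the prior. Subsequent work has related the WIM to the sensitivity of estimators to perturbations of the data (Amari and Matsuda, 2024; García Trillos et al., 2025). Chao and Dobriban (2023) found exact minimax risks under Wasserstein perturbations for location and linear models. To our knowledge, neither line of work has produced a criterion that selects $\pi_W$.

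We show that Bernardo's criterion does so, once the data are recorded with limited precision. Suppose that all we know about the recording errors is that their root mean square is at most $\epsilon$, and evaluate a prior by the information it guarantees against such errors. For $n^{-1/2}\ll\epsilon\ll1$, we prove that this information is

$$
\frac d2\log\frac{d}{2\pi e\epsilon^2}+\log\int_\Theta\sqrt{\det W}-\mathrm{KL}(\pi\|\pi_W)+o(1).
$$

The model may have moving support, atoms, or mutually singular members. We then obtain the exact expansion at the threshold $\epsilon\asymp n^{-1/2}$, where recording errors interact with sampling noise and the optimal prior is in general neither $\pi_J$ nor $\pi_W$.

Several earlier ideas enter. Our class of errors is the joint contamination model of Chao and Dobriban (2023), and neighbourhoods of radius $n^{-1/2}$ are classical in robust statistics (Rieder, 1994). The last display has the form of the high-resolution rate–distortion formula of Linder and Zamir (1999), in which there is no sampling noise. Malik et al. (2024) studied the capacity of additive channels whose noise law lies in a Wasserstein ball. The main new step here is a coupling, valid without a likelihood, that converts sampling noise into a Gaussian displacement of the parameter. All proofs are in the Appendix.

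## 2 Wasserstein information matrix

Let $\Theta\subset\mathbb R^d$ be compact. Let $P_\theta$ be distributions on $\mathbb R^m$ with finite second moments, defined for $\theta$ in an open set $\mathcal O\supset\Theta$. We write $\mathrm{Dist}_W$ for the Wasserstein-2 distance, $Pg$ for $\int g\,dP$, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ for the $L^2$ norm. The test functions are $\mathcal T=C_c^\infty(\mathbb R^m)$, and $Dg$ is the Jacobian matrix of $g\in\mathcal T^k$. Our only smoothness condition is the following.

**C1.** There is $\Lambda<\infty$ such that $\mathrm{Dist}_W(P_\theta,P_\eta)\le\Lambda|\theta-\eta|$ for $\theta,\eta\in\mathcal O$.

This condition suffices to define the WIM, by a multi-parameter form of the differentiability of Wasserstein curves (Ambrosio et al., 2008, Chapter 8).

**Lemma 1.** *Under C1, for almost every $\theta\in\mathcal O$ there is an $m\times d$ matrix-valued function $V_\theta$, with columns in the $L^2(P_\theta)$ closure of $\{\nabla g:g\in\mathcal T\}$, such that optimal couplings $(X,X_h)$ of $P_\theta$ and $P_{\theta+h}$ satisfy*

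$$
\|X_h-X-V_\theta(X)h\|_2=o(|h|).\tag{2}
$$

We call such a $\theta$ a *point of differentiability*. At these points, Taylor's formula gives

$$
B_g(\theta):=D_\theta(P_\theta g)=P_\theta(Dg\,V_\theta),\qquad g\in\mathcal T^k,\tag{3}
$$

which determines $V_\theta$. The WIM and the Wasserstein prior on $\Theta$ are

$$
W(\theta)=P_\theta(V_\theta^\top V_\theta),\qquad \pi_W(\theta)\propto\sqrt{\det W(\theta)}.
$$

For a smooth univariate model with cdf $F$ and pdf $f$, we have $V_\theta=-D_\theta F/f$, and these are the definitions used by Li and Rubio (2022).

We use two identifiability conditions.

**C2.** The map $\theta\mapsto P_\theta$ is one-to-one on $\Theta$, and $\int_\Theta\sqrt{\det W}>0$.

**C3.** There are $k$ and $g_0\in\mathcal T^k$ such that $|P_\theta g_0-P_\eta g_0|\ge|\theta-\eta|$ for $\theta,\eta\in\Theta$.

Condition C3 is needed only for statements about a fixed prior. It follows from C2 when every point of $\Theta$ is a point of differentiability with $\det W>0$ and all the maps $\theta\mapsto P_\theta g$ are continuously differentiable (see the Appendix).

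## 3 The Wasserstein prior as a reference prior

For a sample $x=(x_1,\dots,x_n)$, put $\|x\|_n^2=n^{-1}\sum_i|x_i|^2$. Let $\mathrm{Dist}_n$ be the Wasserstein-2 distance associated to this norm.

**Definition 1.** A *recording of precision $\epsilon$* is a Markov kernel $\theta\mapsto R_\theta$, from $\Theta$ to $(\mathbb R^m)^n$, such that $\mathrm{Dist}_n(R_\theta,P_\theta^n)\le\epsilon$ for all $\theta$. The *guaranteed information* of a prior $\pi$ on $\Theta$ is

$$
\mathcal I_{n,\epsilon}(\pi)=\inf I(\theta;Y),\qquad \theta\sim\pi,\quad Y\mid\theta\sim R_\theta,\tag{4}
$$

where the infimum is over all recordings of precision $\epsilon$.

Thus, the recorded data $Y$ can be coupled with an ideal sample $X\sim P_\theta^n$ so that $\mathbb E\|Y-X\|_n^2\le\epsilon^2$. The errors may be dependent or systematic. For $\epsilon=0$, (4) is Bernardo's criterion. From now on, $\epsilon=\epsilon_n$ depends on the sample size.

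### 3.1 Errors larger than $n^{-1/2}$

**Theorem 1.** *Suppose that C1 and C2 hold, $\epsilon\to0$ and $n\epsilon^2\to\infty$. Let*

$$
c_n=\frac d2\log\frac{d}{2\pi e\epsilon^2}+\log\int_\Theta\sqrt{\det W(\theta)}\,d\theta .
$$

*(i) We have $\sup_\pi\mathcal I_{n,\epsilon}(\pi)=c_n+o(1)$, where the supremum is over all priors on $\Theta$.*

*(ii) If $\pi_n\to\pi$ weakly, then $\limsup_n\{\mathcal I_{n,\epsilon}(\pi_n)-c_n\}\le-\mathrm{KL}(\pi\|\pi_W)$. Consequently, any sequence of priors that attains the supremum in (i) up to $o(1)$ converges weakly to $\pi_W$.*

*(iii) If C3 also holds, then for every prior $\pi$,*

$$
\mathcal I_{n,\epsilon}(\pi)-c_n\longrightarrow-\mathrm{KL}(\pi\|\pi_W)\in[-\infty,0].
$$

*In particular, $\pi_W$ is the only fixed prior that is asymptotically optimal.*

The next result concerns the ordinary Bayesian marginal $M_\pi=\int P_\eta^n\,\pi(d\eta)$. It is the analogue of the pointwise redundancy formula of Clarke and Barron (1990).

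**Theorem 2.** *Under the conditions of Theorem 1(iii), let $\pi$ have a bounded density $p$. Let $\theta$ be a point of differentiability in the interior of $\Theta$ at which $p$ is continuous and positive. Then*

$$
\inf_{\mathrm{Dist}_n(R,P_\theta^n)\le\epsilon}\mathrm{KL}(R\|M_\pi)
=\frac d2\log\frac{d}{2\pi e\epsilon^2}+\log\frac{\sqrt{\det W(\theta)}}{p(\theta)}+o(1).
$$

The Wasserstein prior is therefore the choice that makes this redundancy asymptotically free of $\theta$.

Definition 1 lets the errors depend on the true parameter. This freedom is immaterial when the sample is large enough. Let $\widehat P_X$ be the empirical distribution of $X\sim P_\theta^n$, and put

$$
\zeta_n=\sup_{\theta\in\Theta}\|\mathrm{Dist}_W(\widehat P_X,P_\theta)\|_2 .
$$

We have $\zeta_n\to0$, because the quantity under the supremum tends to zero for each $\theta$ and is $2\Lambda$-Lipschitz in $\theta$.

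**Theorem 3.** *Suppose in addition that $\zeta_n=o(\epsilon)$. Then Theorem 1 remains true when the infimum in (4) is restricted to data $Y$ generated from $X$ by a Markov kernel that does not depend on $\theta$ and satisfies $\sup_\theta\mathbb E_\theta\|Y-X\|_n^2\le\epsilon^2$.*

### 3.2 Errors of order $n^{-1/2}$

At this scale, the sample average of a test function is affected comparably by its variance and by its sensitivity to errors. For $\tau\ge0$ and $g\in\mathcal T^d$, we combine the two in the seminorm

$$
N_\tau(g;\theta)=\tau\,\mathrm{tr}\big\{(\mathrm{Cov}_\theta\,g)^{1/2}\big\}+\big(P_\theta|Dg|^2\big)^{1/2}.
$$

**Definition 2.** The prior $\pi_\tau$ has density on $\Theta$ proportional to

$$
\rho_\tau(\theta)=\sup\big\{|\det B_g(\theta)|:\ g\in\mathcal T^d,\ N_\tau(g;\theta)\le d\big\}.\tag{5}
$$

A reparameterisation multiplies $B_g$ by a Jacobian matrix and leaves $N_\tau$ unchanged, so $\pi_\tau$ is invariant. Lemma 2 in the Appendix shows that $\rho_\tau\le\rho_0=d^{d/2}\sqrt{\det W}$, and that $\rho_\tau>0$ exactly where $\det W>0$. Hence $\pi_\tau$ is well defined under C1 and C2. In the one-parameter case,

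$$
\rho_\tau(\theta)=\sup_{g}\frac{|\partial_\theta P_\theta g|}{\tau\,\mathrm{sd}_\theta(g)+\|\nabla g\|_2}.
$$

**Theorem 4.** *Suppose that C1 and C2 hold and that $\sqrt n\,\epsilon\to1/\tau$, with $0<\tau<\infty$. Then statements (i)–(iii) of Theorem 1 hold with $\pi_\tau$ in place of $\pi_W$ and with*

$$
c_n=\frac d2\log\frac{1}{2\pi e\epsilon^2}+\log\int_\Theta\rho_\tau(\theta)\,d\theta.\tag{6}
$$

The following result identifies the two ends of this family.

**Theorem 5.** *Suppose that C1 and C2 hold.*

*(i) As $\tau\to0$, $\pi_\tau\to\pi_W$ in total variation.*

*(ii) Suppose that the model is differentiable in quadratic mean on $\Theta$, with bounded FIM. As $\tau\to\infty$, $\tau^d\rho_\tau$ increases to $\sqrt{\det I_F}$ almost everywhere, and $\pi_\tau\to\pi_J$ in total variation.*

*(iii) In the setting of (ii), suppose that C3 holds and that exact data obey the Clarke–Barron formula*

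$$
\sup_\pi\mathcal I_{n,0}(\pi)=\frac d2\log\frac n{2\pi e}+\log\int_\Theta\sqrt{\det I_F}+o(1).
$$

*If $n\epsilon^2\to0$, then $\sup_\pi\mathcal I_{n,\epsilon}(\pi)$ and $\mathcal I_{n,\epsilon}(\pi_J)$ both have this same expansion.*

In regular models, one criterion thus gives $\pi_J$, $\pi_\tau$ or $\pi_W$, according to whether $n\epsilon^2$ tends to $0$, $\tau^{-2}$ or $\infty$.

## 4 Examples

Unless stated otherwise, $\Theta$ is any compact subset of the natural parameter space with positive Lebesgue measure.

### The location-scale family

Let $X=\mu+\sigma\xi$, where $\sigma>0$ and $\xi$ has any distribution with finite positive variance. Then $V_\theta(x)=(1,(x-\mu)/\sigma)$ and $\det W=\mathrm{Var}\,\xi$, and C1–C3 hold. The flat prior $\pi_W(\mu,\sigma)\propto1$ of Li and Rubio (2022) is therefore optimal in the sense of Theorem 1. This includes uniform, shifted exponential and discrete choices of $\xi$.

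The next result treats two scale families, one regular and one non-regular. It shows that the condition $n\epsilon^2\to\infty$ in Theorem 1 is sharp.

**Theorem 6.** *(i) For the model $N(0,\sigma^2)$, $\rho_\tau(\sigma)=(1+\tau\sigma/\sqrt2)^{-1}$.*

*(ii) For the uniform distribution on $(0,\theta)$ and $\tau>0$,*

$$
1-\frac1{\tau\theta}\le\sqrt{2\tau\theta}\,\rho_\tau(\theta)\le1 .
$$

In the normal case, setting $\tau=1/(\sqrt n\,\epsilon)$ gives the prior $\pi(\sigma)\propto1/(\sigma+\epsilon\sqrt{2n})$. It is nearly flat for $\sigma\ll\epsilon\sqrt{2n}$ and behaves like the Jeffreys prior for $\sigma\gg\epsilon\sqrt{2n}$. In the uniform case, $\pi_\tau$ tends to the prior proportional to $\theta^{-1/2}$ as $\tau\to\infty$. This differs from the reference prior $\theta^{-1}$ for exact data.

### The skew-normal distribution

Consider the pdf $2\phi(x)\Phi(\alpha x)$, $\alpha\in\mathbb R$. By Theorem 3 of Li and Rubio (2022), $\ell=\int_{\mathbb R}\sqrt{W(\alpha)}\,d\alpha$ is finite. Use the parameter $\theta=\int_{-\infty}^\alpha\sqrt W$, add the two half-normal limits at $\theta=0$ and $\theta=\ell$, and keep the model constant outside $\Theta=[0,\ell]$. Then $W=1$ almost everywhere on $\Theta$, C1 holds with $\Lambda=1$ by fact (F1) in the Appendix, and C2 holds. Theorem 1 gives

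$$
\sup_\pi\mathcal I_{n,\epsilon}(\pi)=\log\frac{\ell}{\epsilon\sqrt{2\pi e}}+o(1).
$$

The optimal priors converge to the Wasserstein prior of $\alpha$ on the whole real line, with no truncation of the parameter space.

### The multivariate normal distribution

For $N_m(\mu,\Sigma)$, the velocity in the direction $(\dot\mu,\dot\Sigma)$ is $\dot\mu+A(x-\mu)$, where $A\Sigma+\Sigma A=\dot\Sigma$ (Takatsu, 2011). In an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$, its squared norm is $|\dot\mu|^2+\frac12\sum_{i,j}\dot\Sigma_{ij}^2/(\lambda_i+\lambda_j)$. Conditions C1–C3 hold, and the optimal prior in Theorem 1 is

$$
\pi_W(\mu,\Sigma)\propto\prod_{i\le j}(\lambda_i+\lambda_j)^{-1/2}.
$$

## 5 Discussion

We have shown that the Jeffreys and Wasserstein priors solve the same problem in different regimes. The former is optimal when sampling noise limits what can be learned, and the latter when the precision of the measurements does. This also explains why $\pi_W$ changes under nonlinear transformations of the data: it refers to the scale on which that precision is stated.

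The criterion concerns the worst case over errors of unknown form. If the error distribution is known, it should be included in the likelihood. Our results also do not assert that credible sets computed from the unperturbed likelihood retain their coverage under such errors.

Three questions remain open. The first is the critical regime for error mechanisms that cannot depend on $\theta$. The second is the range $\epsilon\ll n^{-1/2}$ in non-regular models, where Theorem 6(ii) suggests further transitions. The third is a version with nuisance parameters, which might justify the independence Wasserstein prior of Li and Rubio (2022).

## Appendix

### Preliminaries

A weakly continuous curve $(\mu_u)$ of distributions with finite second moments has *velocity* $(v_u)$ if $\frac{d}{du}\mu_ug=\mu_u(\nabla g^\top v_u)$ in the sense of distributions, for all $g\in\mathcal T$. We use two results of Ambrosio et al. (2008).

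**(F1)** (Theorem 8.3.1.) A Lipschitz curve has a velocity such that, for almost every $u$, $v_u$ lies in the closure of the gradients and $\|v_u\|_2=\lim_{t\to0}\mathrm{Dist}_W(\mu_{u+t},\mu_u)/|t|$. Conversely, any velocity satisfies $\mathrm{Dist}_W(\mu_a,\mu_b)\le\int_a^b\|v_u\|_2\,du$.

**(F2)** (Theorem 8.2.1.) If a velocity satisfies $\int_0^1\|v_u\|_2^2\,du<\infty$, there is a random absolutely continuous path with $\xi_u\sim\mu_u$ for all $u$ and $\dot\xi_u=v_u(\xi_u)$ for almost all $u$.

For finite measures, put $\mathrm{KL}(R\|M)=\int\log(dR/dM)\,dR$. This quantity is subadditive in the pair $(R,M)$. It does not increase when $M$ is enlarged, or when a measurable map is applied to both measures. For a probability measure $R$ and a function $\varphi\ge0$, Jensen's inequality gives the Donsker–Varadhan bound

$$
\mathrm{KL}(R\|M)\ge R\log\varphi-\log M\varphi.\tag{7}
$$

Fix a set $\mathcal T_0=\{\gamma_1,\gamma_2,\dots\}$ that is dense in $\mathcal T$ for the $C^1$ norm, and put $g^{(k)}=k(\gamma_1,\dots,\gamma_k)^\top$. We write $\phi_H$ for the $N_d(0,H)$ density and $K$ for finite constants.

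We first verify the sufficient condition for C3 given in Section 2. If C3 fails, there are $\theta_k\ne\eta_k$ in $\Theta$ with $|P_{\theta_k}g^{(k)}-P_{\eta_k}g^{(k)}|<|\theta_k-\eta_k|$. Along a subsequence, both sequences converge, and by identifiability they have the same limit $\theta$. We may also assume that $(\theta_k-\eta_k)/|\theta_k-\eta_k|\to h$. Continuous differentiability gives $B_{\gamma_j}(\theta)h=0$ for all $j$. By (3), $V_\theta h=0$, which contradicts $\det W(\theta)>0$.

### Proof of Lemma 1

The map $\theta\mapsto P_\theta g$ is $\Lambda\|\nabla g\|_\infty$-Lipschitz. By Rademacher's theorem and the density of $\mathcal T_0$, all these maps are differentiable on a common Borel set of full measure. For an optimal coupling,

$$
P_{\theta+h}g-P_\theta g=\mathbb E[\nabla g(X)^\top(X_h-X)]+O(|h|^2).\tag{8}
$$

Hence $|D_\theta(P_\theta g)h|\le\Lambda|h|\,\|\nabla g\|_2$ on that set. The Riesz theorem gives $V_\theta$ satisfying (3), with $W\preceq\Lambda^2I_d$. The matrix $W$ is Borel, since $h^\top Wh=\sup_{g\in\mathcal T_0}\{2B_gh-P_\theta|\nabla g|^2\}$.

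Fix $h\in\mathbb Q^d$ and apply (F1) along lines parallel to $h$. Testing against $\mathcal T_0$ identifies the velocity as $V_\theta h$ almost everywhere. By Fubini's theorem, for almost every $\theta$ and all rational $h$,

$$
\mathrm{Dist}_W(P_{\theta+th},P_\theta)/|t|\to\|V_\theta h\|_2 .
$$

By C1, this implies $\|X_h-X\|_2^2=h^\top Wh+o(|h|^2)$. Approximating the columns of $V_\theta$ by gradients in (8) gives $\mathbb E[V_\theta(X)^\top(X_h-X)]=Wh+o(|h|)$. Expanding the square in (2) completes the proof. ∎

### Proof of Theorems 1 and 4

We assume that $\epsilon\to0$ and $\tau_n:=1/(\sqrt n\,\epsilon)\to\tau\in[0,\infty)$, and define $c_n$ by (6). Theorem 1 is the case $\tau=0$. The supremum in (5) can be restricted to $\mathcal T_0^d$, so $\rho_\tau$ is measurable. In Steps 1–3 we fix a point of differentiability $\theta_0$ and omit it from the notation.

#### Step 1. A dual formula for $\rho_\tau$

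Let $\mathcal K_\tau$ be the set of $d\times d$ matrices $L$ for which there are a centred $s\in L^2(P;\mathbb R^d)$ and $U\in L^2(P;\mathbb R^{m\times d})$ with

$$
P(ss^\top)\preceq I_d,\qquad \|U\|_2\le1,\qquad B_gL=\tau P(gs^\top)+P(Dg\,U)\quad\text{for all }g\in\mathcal T^d.\tag{9}
$$

This splits a change of parameter into a reweighting and a displacement, as in Hellinger–Kantorovich geometry (Liero et al., 2018).

**Lemma 2.** *We have $\sup_{L\in\mathcal K_\tau}|\det L|=1/\rho_\tau$. Moreover, $\rho_0=d^{d/2}\sqrt{\det W}$, and $\rho_\tau>0$ if and only if $\det W>0$.*

*Proof.* For $\tau=0$, the identity in (9) says that the columns of $VL$ are the projections of those of $U$ on the closure of the gradients. Thus

$$
\mathcal K_0=\{L:\mathrm{tr}(L^\top WL)\le1\}\subset\mathcal K_\tau .
$$

If $W$ is singular, every $B_g$ is singular and $|\det L|$ is unbounded on $\mathcal K_0$, so the lemma holds. Assume that $\det W>0$.

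Under (9), $P(gs^\top)P(sg^\top)\preceq\mathrm{Cov}\,g$. Also, the nuclear norm of $P(Dg\,U)$ is at most $\|Dg\|_2$. The nuclear norm of $B_gL$ is therefore at most $N_\tau(g)$. The arithmetic–geometric mean inequality gives $|\det(B_gL)|\le\{N_\tau(g)/d\}^d$, so $\rho_\tau|\det L|\le1$.

For the converse we use the determinant argument of Lewis (1979). By (3), $g\mapsto B_g$ maps $\mathcal T^d$ onto the $d\times d$ matrices, and $|B_g|\le\|V\|_2N_\tau(g)$. Hence $\nu(B)=\inf\{N_\tau(g):B_g=B\}$ is a norm. Let $B$ maximise $|\det B|$ subject to $\nu(B)\le d$. Then $|\det B|=\rho_\tau>0$, and for any $B'$ and $t>0$,

$$
|\det(B+tB')|\le|\det B|\,\{1+t\nu(B')/d\}^d .
$$

Letting $t\downarrow0$ shows that $L=B^{-1}$ satisfies $\mathrm{tr}(B_gL)\le N_\tau(g)$ for all $g$.

Consider the Hilbert space of pairs $(a,A)$, with $a\in L^2(P;\mathbb R^d)$ centred and $A\in L^2(P;\mathbb R^{d\times m})$. By the Hahn–Banach theorem, the functional $(g-Pg,Dg)\mapsto\mathrm{tr}(B_gL)$ has an extension to this space of the form

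$$
P(a^\top\sigma)+P\,\mathrm{tr}(AU)\le\tau\,\mathrm{tr}\big\{(Paa^\top)^{1/2}\big\}+\|A\|_2,
$$

with $\sigma$ centred. Taking $a=0$ gives $\|U\|_2\le1$. Taking $A=0$ and $a=vv^\top\sigma$, for a unit vector $v$, gives $\|v^\top\sigma\|_2\le\tau$. Thus $\sigma=\tau s$ with $s$ centred and $P(ss^\top)\preceq I_d$. Functions $g$ with a single non-zero component now yield the identity in (9). So $L\in\mathcal K_\tau$, and $|\det L|=1/\rho_\tau$.

Finally, the maximum of $|\det L|$ on $\mathcal K_0$ is attained at $(dW)^{-1/2}$, which gives the formula for $\rho_0$. ∎

**Lemma 3.** *Let $\kappa>(2\pi e)^{-d/2}\rho_\tau$. There are a matrix $L$, a bounded centred $s$, and $U,w\in L^2(P;\mathbb R^{m\times d})$ such that*

$$
\kappa|\det L|>(2\pi e)^{-d/2},\qquad VL=U+w,\qquad\|U\|_2<1,\qquad C:=P(ss^\top)\prec I_d,
$$

*and $\tau P(gs^\top)=P(Dg\,w)$ for all test functions $g$. If $\tau=0$, we can take $s=0$ and $w=0$.*

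*Proof.* Choose $L\in\mathcal K_\tau$ by Lemma 2, multiply $(L,s,U)$ by a number slightly less than one, and put $w=VL-U$. This gives everything except boundedness of $s$. If $\tau=0$, take $s=0$ and $U=VL$.

Suppose that $\tau>0$. Let $\mathcal G$ be the closure of $\{(g,-\nabla g):g\in\mathcal T\}$ in $L^2(P)\times L^2(P;\mathbb R^m)$. Each pair $(\tau s_j,w_j)$, with $w_j$ a column of $w$, lies in $\mathcal G^\perp$. Cut-off functions show that $(1,0)\in\mathcal G$, so elements of $\mathcal G^\perp$ have centred first components. It suffices to show that those with bounded first component are dense in $\mathcal G^\perp$. We can then approximate $(s,w)$ and redefine $U=VL-w$.

Let $b$ be a bounded function. The projection of $(b,0)$ on $\mathcal G$ is the limit of $(g,-\nabla g)$ along any minimising sequence for $\|b-g\|_2^2+\|\nabla g\|_2^2$. Let $\chi$ be smooth, bounded, 1-Lipschitz, and equal to the identity on $[-\|b\|_\infty,\|b\|_\infty]$. Replacing $g$ by $\chi\circ g$ does not increase the objective. So the projections of $(b,0)$ on $\mathcal G$ and on $\mathcal G^\perp$ both have bounded first components.

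Now let $(\sigma,v)\in\mathcal G^\perp$ be orthogonal to all elements of $\mathcal G^\perp$ with bounded first component. By the previous paragraph, $P(\sigma b)=0$ for all bounded $b$, so $\sigma=0$. Then $(0,v)$ is orthogonal to itself, so $v=0$. ∎

#### Step 2. Extracting a Gaussian variable from the sample

Functions such as $V$, $U$ and $w$ are applied to samples coordinate by coordinate.

**Lemma 4.** *With the notation of Lemma 3, for each $n$ one can construct $z\sim N_d(0,I_d)$, a random $A\in(\mathbb R^m)^n$ independent of $z$, and $X\sim P^n$, such that the following tend to zero in probability:*

$$
\epsilon^{-1}\|X-A-\epsilon w(A)z\|_n,\qquad\|V(X)-V(A)\|_n,\qquad\|U(A)z\|_n-\{z^\top P(U^\top U)z\}^{1/2}.\tag{10}
$$

*Proof.* If $\tau=0$, take $A=X$ and use the law of large numbers. Let $\tau>0$.

*One observation.* For $t\in\mathbb R^d$ with $\tau|t|\,\|s\|_\infty\le1/2$, the curve $\mu_u=(1+u\tau t^\top s)P$, $0\le u\le1$, has velocity $v_u=wt/(1+u\tau t^\top s)$. Let $\xi$ be the path given by (F2). Then $\sup_u\|\xi_u-\xi_0\|_2=O(|t|)$. Since $\mu_u\le2P$, approximation by Lipschitz functions gives, as $t\to0$,

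$$
\sup_u\|\varphi(\xi_u)-\varphi(\xi_0)\|_2\to0\qquad\text{for every }\varphi\in L^2(P).\tag{11}
$$

Applying this to $w$, we obtain

$$
\|\xi_1-\xi_0-w(\xi_0)t\|_2\le\int_0^1\|v_u(\xi_u)-w(\xi_0)t\|_2\,du=o(|t|).\tag{12}
$$

*The whole sample.* Choose countably valued Borel maps $t_n(z)$, within the allowed range of $t$, such that $t_n(z)/\epsilon\to z$ for each $z$. Then $\sqrt n\,\tau t_n(z)\to z$. Under a probability $\mathbb P_0$, draw $z\sim N_d(0,I_d)$ and then $n$ independent copies $(A_i,A_i')$ of $(\xi_0,\xi_1)$ with $t=t_n(z)$. The sample $A$ has law $P^n$ and is independent of $z$. By (11), (12) and the law of large numbers, the quantities in (10), with $A'$ in place of $X$, tend to zero in $\mathbb P_0$-probability.

The law of $A'$ is not yet $P^n$. We correct it by reweighting. Put

$$
S(x)=n^{-1/2}\sum_is(x_i),\qquad\omega=(2\pi)^{d/2}\phi_{I_d-C}.
$$

Diagonalising $C$ and completing the square gives, for $z,S\in\mathbb R^d$,

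$$
\phi_{I_d}(z)\,\omega(S-Cz)\exp\{z^\top S-\tfrac12z^\top Cz\}=\phi_{I_d-C}(z-S).\tag{13}
$$

Fix $z$. The conditional mean of $S(A')-S(A)$ is $\sqrt n\,\tau Ct_n(z)\to Cz$, and its conditional covariance tends to zero by (11). Since $\omega$ is bounded and Lipschitz, $\omega(S(A))-\omega(S(A')-Cz)\to0$ in conditional $L^1$.

The conditional density of $A'$ with respect to $P^n$ is $\prod_i\{1+\tau t_n(z)^\top s(x_i)\}$. It differs from $\exp\{z^\top S(x)-\frac12z^\top Cz\}$ by $o(1)$ in $L^1(P^n)$. Indeed, the difference tends to zero in probability by expanding the logarithm, and both terms are bounded in $L^2(P^n)$ because $s$ is bounded and centred.

By (13), the image of the measure $\omega(S(A))\,\mathbb P_0$ under $(z,A')$ is therefore within $o(1)$, in total variation, of the probability measure

$$
\phi_{I_d-C}(z-S(x))\,dz\,P^n(dx).\tag{14}
$$

To justify the integration over $z$, use bounded convergence on $\{|z|\le b\}$. Both measures give uniformly small mass to $\{|z|>b\}$ for large $b$, since $\omega$ is bounded and $P^n|S|^2\le d$.

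Let $\mathbb P$ be the normalisation of $\omega(S(A))\,\mathbb P_0$. The normalising constant tends to one, so $d\mathbb P/d\mathbb P_0$ is uniformly bounded and convergence in probability is preserved. The weight depends only on $A$, so $z$ is still standard normal and independent of $A$. By (14), the law of $A'$ under $\mathbb P$ is within $o(1)$ of $P^n$ in total variation. A maximal coupling provides $X\sim P^n$ with $\mathbb P(X\ne A')\to0$. ∎

#### Step 3. A local upper bound

For $F\subset\mathcal O$, let $Z_n(F)$ be the infimum of the total masses of the measures $M$ with the following property: for every $\theta\in F$, there is a probability measure $R$ such that

$$
\mathrm{Dist}_n(R,P_\theta^n)<\epsilon,\qquad\mathrm{KL}(R\|M)\le0 .
$$

The set function $Z_n$ is monotone and subadditive. If $Q\subset\mathcal O$ is a cube of side $r\epsilon$, with $r\ge1$, then summing $P_\eta^n$ over an $\epsilon/(2\Lambda)$-net of $Q$ gives

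$$
Z_n(Q)\le Kr^d,\tag{15}
$$

where $K$ depends only on $d$ and $\Lambda$.

**Lemma 5.** *If $Q_{n,r}$ are cubes of side $r\epsilon$ containing $\theta_0$, then*

$$
\limsup_{r\to\infty}\,\limsup_{n\to\infty}\,r^{-d}Z_n(Q_{n,r})\le(2\pi e)^{-d/2}\rho_\tau(\theta_0).
$$

*Proof.* Fix $\kappa>(2\pi e)^{-d/2}\rho_\tau(\theta_0)$ and apply Lemmas 3 and 4. Choose $\delta_n\to0$ so slowly that the event $G$, on which all three quantities in (10) are at most $\delta_n$, has probability tending to one.

Write $Q_{n,r}=\theta_0+\epsilon Q'$, so that $|h|\le r\sqrt d$ for $h\in Q'$. For $k\in\mathbb R^d$, let $\Psi_k(x)=x+\epsilon V(x)k$. For $h\in Q'$, let $R_h$ be the law of

$$
Y_h=\begin{cases}\Psi_{h+Lz}(A)&\text{on }G,\\ X&\text{on }G^c.\end{cases}
$$

*The error is admissible.* On $G$, using $VL=U+w$,

$$
Y_h-\Psi_h(X)=\epsilon U(A)z-\{X-A-\epsilon w(A)z\}+\epsilon\{V(A)-V(X)\}h .
$$

Its $\|\cdot\|_n$ norm is at most $\epsilon\{z^\top P(U^\top U)z\}^{1/2}+\epsilon\delta_n(2+|h|)$. On $G^c$, the difference is $-\epsilon V(X)h$, and $\mathbb E[1_{G^c}\|V(X)\|_n^2]\to0$ by uniform integrability of sample means. By (2), the law of $\Psi_h(X)$ is within $o(\epsilon)$ of $P^n_{\theta_0+\epsilon h}$ in $\mathrm{Dist}_n$, uniformly for bounded $h$. Therefore

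$$
\limsup_n\,\sup_{h\in Q'}\,\epsilon^{-1}\mathrm{Dist}_n(R_h,P^n_{\theta_0+\epsilon h})\le\|U\|_2<1 .
$$

*The divergence is negative.* Define

$$
M=P^n+\kappa\int_{\mathbb R^d}\mathrm{Law}\{\Psi_k(A)\}\,e^{-\mathrm{dist}(k,Q')/\sqrt r}\,dk .
$$

Its mass is $1+\kappa r^d\{1+O(r^{-1/2})\}$, uniformly in $n$. The part of $R_h$ that comes from $G^c$ is dominated by $P^n$, so its divergence from $P^n$ is non-positive. Since $z$ and $A$ are independent, the law of $(h+Lz,A)$ restricted to $G$ has density at most $\phi_{I_d}(L^{-1}(k-h))/|\det L|$ with respect to $dk\otimes\mathrm{Law}(A)$. Subadditivity and data processing give

$$
\mathrm{KL}(R_h\|M)\le\mathbb E\Big[1_G\Big\{\log\frac{\phi_{I_d}(z)}{\kappa|\det L|}+\frac{|Lz|}{\sqrt r}\Big\}\Big].
$$

The right side does not depend on $h$. It converges to $-\log\{(2\pi e)^{d/2}\kappa|\det L|\}+\mathbb E|Lz|/\sqrt r$, which is negative for large $r$.

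Thus, for large $r$ and then large $n$, $Z_n(Q_{n,r})$ is at most the mass of $M$. The double limit in the lemma is therefore at most $\kappa$. ∎

#### Step 4. The global upper bound

Let $F\subset\Theta$ be compact. Partition $\mathbb R^d$ into cubes of side $r\epsilon$, and let $Q_{n,r}(\theta)$ be the cube containing $\theta$. For large $n$, the cubes meeting $F$ lie in $\mathcal O$, and subadditivity gives

$$
\epsilon^dZ_n(F)\le\int_{\{\theta:\,Q_{n,r}(\theta)\cap F\ne\emptyset\}}r^{-d}Z_n(Q_{n,r}(\theta))\,d\theta .
$$

The integrand is a step function, bounded by (15). The domains of integration lie in neighbourhoods that shrink to $F$. Apply the reverse Fatou lemma, first in $n$ and then along integers $r\to\infty$. Lemmas 1 and 5 yield

$$
\limsup_ne^{-c_n}Z_n(F)\le\pi_\tau(F).\tag{16}
$$

Let $F_1,\dots,F_J$ be a Borel partition of $\Theta$, and let $M_j$, of mass $m_j$, be admissible for $Z_n(F_j)$. For each $R$, the set $\{\theta:\mathrm{Dist}_n(R,P_\theta^n)<\epsilon\}$ is open. So countably many measures $R$ serve all of $F_j$, and there is a Borel recording with $\mathrm{KL}(R_\theta\|M_j)\le0$ for $\theta\in F_j$.

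For any prior $\pi_n$ and any probability measure $M$, we have $I(\theta;Y)\le\int\mathrm{KL}(R_\theta\|M)\,\pi_n(d\theta)$. Take $M=\sum_j\pi_n(F_j)M_j/m_j$ and let $m_j\downarrow Z_n(F_j)$. This gives

$$
\mathcal I_{n,\epsilon}(\pi_n)\le\sum_j\pi_n(F_j)\log\frac{Z_n(F_j)}{\pi_n(F_j)}.\tag{17}
$$

With $J=1$, (16) and (17) prove the upper bound in (i).

Suppose that $\pi_n\to\pi$ weakly. Translate the dyadic grids so that all their faces are $\pi$-null, and let the $F_j$ be the traces on $\Theta$ of the cubes of one generation. Then $\pi_n(F_j)\to\pi(F_j)$ and $\pi_\tau(\overline{F_j})=\pi_\tau(F_j)$. By (16) and (17),

$$
\limsup_n\{\mathcal I_{n,\epsilon}(\pi_n)-c_n\}\le-\sum_j\pi(F_j)\log\frac{\pi(F_j)}{\pi_\tau(F_j)}.
$$

As the grid is refined, the sum increases to $\mathrm{KL}(\pi\|\pi_\tau)$. This proves the inequality in (ii).

#### Step 5. A local lower bound

For a vector $g$ of test functions, put

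$$
T_g(y,\theta)=\epsilon^{-1}\Big\{n^{-1}\sum_ig(y_i)-P_\theta g\Big\}.
$$

If $Y\sim R$ and $\mathrm{Dist}_n(R,P_\theta^n)\le\epsilon$, we can write $Y=X+\epsilon\Delta$, with $X\sim P_\theta^n$ and $\mathbb E\|\Delta\|_n^2\le1$. Since $g$ is bounded and Lipschitz and $\tau_n$ is bounded,

$$
\mathbb E|T_g(Y,\theta)|^2\le K_g,\tag{18}
$$

uniformly in $n$, $\theta$ and $R$. Let $\psi$ be the probability density on $\mathbb R^d$ proportional to $(1+|u|)^{-d-1}$.

**Lemma 6.** *Let $g\in\mathcal T^d$, $\lambda>0$ and $H_1,H_2\succ0$ satisfy*

$$
\mathrm{tr}(H_1+H_2)<d,\qquad\tau^2\,\mathrm{tr}(H_1^{-1}\mathrm{Cov}_\theta\,g)+\lambda<d,\qquad P_\theta(Dg\,Dg^\top)\prec\lambda H_2.\tag{19}
$$

*For $0<\delta<1$, let $q=(1-\delta)\phi_{H_1+H_2}+\delta\psi$. If $Y\sim R_n$ and $\mathrm{Dist}_n(R_n,P_\theta^n)\le\epsilon$, then*

$$
\liminf_n\mathbb E\log q(T_g(Y,\theta))\ge\log(1-\delta)-\tfrac d2\log(2\pi e).\tag{20}
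$$

*At every point of differentiability with $\rho_\tau(\theta)>0$, there are $g\in\mathcal T_0^d$ and rational $\lambda,H_1,H_2$ that satisfy (19) and*

$$
|\det B_g(\theta)|>(1-\delta)\rho_\tau(\theta).\tag{21}
$$

*Proof.* Write $T=T_g(Y,\theta)$, $a=T_g(X,\theta)$, $b=n^{-1}\sum_iDg(X_i)\Delta_i$ and $H=H_1+H_2$. Taylor's formula gives $|T-a-b|\le K\epsilon\|\Delta\|_n^2$. The event

$$
G=\Big\{n^{-1}\sum_iDg(X_i)Dg(X_i)^\top\preceq\lambda H_2,\quad\|\Delta\|_n^2\le\epsilon^{-1/2}\Big\}
$$

has probability tending to one. On $G$, the Cauchy–Schwarz inequality gives $bb^\top\preceq\lambda\|\Delta\|_n^2H_2$, and hence

$$
(a+b)^\top H^{-1}(a+b)\le a^\top H_1^{-1}a+b^\top H_2^{-1}b\le a^\top H_1^{-1}a+\lambda\|\Delta\|_n^2 .
$$

Since $\mathbb E\,aa^\top=\tau_n^2\mathrm{Cov}_\theta\,g$, (19) implies $\limsup_n\mathbb E[1_GT^\top H^{-1}T]\le d$. Also $\det H\le1$, because $\mathrm{tr}\,H<d$. Use $q\ge(1-\delta)\phi_H$ on $G$ and $q\ge\delta\psi$ on $G^c$. By (18), $\mathbb E[1_{G^c}\log\{\delta\psi(T)\}]\to0$. This proves (20).

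For the last statement, choose $g\in\mathcal T_0^d$ satisfying (21) and $N_\tau(g;\theta)<d$. Put $\Sigma=\mathrm{Cov}_\theta\,g$ and $\Gamma=P_\theta(Dg\,Dg^\top)$. Take rational

$$
\lambda>(\mathrm{tr}\,\Gamma)^{1/2},\qquad H_1\succ\tau\Sigma^{1/2},\qquad H_2\succ\Gamma/\lambda,
$$

each sufficiently close to its lower bound. Since $\tau^2\mathrm{tr}(H_1^{-1}\Sigma)\le\tau\,\mathrm{tr}(\Sigma^{1/2})$, all of (19) holds. ∎

#### Step 6. Proof of (iii)

If $\mathrm{KL}(\pi\|\pi_\tau)=\infty$, the result follows from Step 4. Otherwise, $\pi$ has a density $p$. Both $\log p$ and $\log\rho_\tau$ are then $\pi$-integrable, because $\Theta$ and $\rho_\tau$ are bounded.

Fix $\delta\in(0,1)$. Lemma 6 involves countably many choices of $(g,\lambda,H_1,H_2)$, and each satisfies (19) and (21) on a Borel set of parameters. The set where a Lipschitz map has an invertible derivative is a countable union of Borel sets on which the map is one-to-one (Federer, 1969, 3.2.2). We can therefore cover $\pi$-almost all of $\Theta$ by disjoint Borel sets $F_1,F_2,\dots$ with two properties. A single choice, giving $g_j$ and $q_j$, satisfies (19) and (21) throughout $F_j$, and $\theta\mapsto P_\theta g_j$ is one-to-one on $F_j$. Fix $J$ and put $F_0=\Theta\setminus(F_1\cup\dots\cup F_J)$.

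Let $\hat\theta(y)$ be a Borel minimiser of $|T_{g_0}(y,\cdot)|$ on $\Theta$. By C3, $|\hat\theta(y)-\theta|\le2\epsilon|T_{g_0}(y,\theta)|$. Hence, for every recording and every $\theta$,

$$
\mathbb E_\theta|\hat\theta(Y)-\theta|^2\le K\epsilon^2.\tag{22}
$$

Choose compact sets $F_j'\subset F_j$, $0\le j\le J$, such that $\pi(\Theta\setminus\bigcup_jF_j')\log(J/\delta)\le\delta$. Let $a_j(y)=1-\delta$ for the first index $j$ such that $F_j'$ is nearest to $\hat\theta(y)$, and $a_j(y)=\delta/J$ for the other indices. The sets $F_j'$ are a positive distance apart. So, if $j(\theta)$ is the index with $\theta\in F_{j(\theta)}$, (22) gives

$$
\liminf_n\mathbb E\log a_{j(\theta)}(Y)\ge\log(1-\delta)-\delta.\tag{23}
$$

Define

$$
p^*(\theta\mid y)=\epsilon^{-d}\times\begin{cases}a_j(y)\,q_j(T_{g_j}(y,\theta))\,|\det B_{g_j}(\theta)|,&\theta\in F_j,\ 1\le j\le J,\\[2pt] a_0(y)\,\psi\big((\theta-\hat\theta(y))/\epsilon\big),&\theta\in F_0.\end{cases}
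$$

The change of variables formula for one-to-one Lipschitz maps gives $\int p^*(\theta\mid y)\,d\theta\le\sum_ja_j(y)=1$. Apply (7) to the joint law of $(\theta,Y)$ and the product of its marginals. For every recording, we obtain

$$
I(\theta;Y)\ge\mathbb E\log\{p^*(\theta\mid Y)/p(\theta)\}.
$$

Take any sequence of recordings. On each $F_j$ with $j\ge1$, the functions $\theta\mapsto\mathbb E_\theta\log q_j(T_{g_j}(Y,\theta))$ are uniformly bounded below by (18), so Fatou's lemma applies to (20). On $F_0$, (22) bounds the expectation of the $\log\psi$ term below by a constant $-K$ that does not depend on $J$ or $\delta$. Together with (21) and (23), this gives

$$
\liminf_n\{\mathcal I_{n,\epsilon}(\pi)+d\log\epsilon\}\ge\int_{\Theta\setminus F_0}\log\frac{\rho_\tau}{(2\pi e)^{d/2}}\,d\pi-\int\log p\,d\pi-K\pi(F_0)+3\log(1-\delta)-\delta .
$$

Letting $J\to\infty$ and then $\delta\to0$, we obtain $\liminf_n\{\mathcal I_{n,\epsilon}(\pi)-c_n\}\ge-\mathrm{KL}(\pi\|\pi_\tau)$. With Step 4, this proves (iii).

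#### Step 7. Completion of (i) and (ii)

We no longer assume C3. The sets

$$
\Theta_k=\{\theta\in\Theta:\ |P_\eta g^{(k)}-P_\theta g^{(k)}|\ge|\eta-\theta|\ \text{ for all }\eta\in\Theta\}
$$

are compact and increasing, and C3 holds on each of them.

Let $\theta\in\Theta$ be a point of differentiability with $\det W(\theta)>0$. Some $g\in\mathcal T_0^d$ has $B_g(\theta)$ invertible. So, for all large $k$, the defining inequality holds for $\eta$ in a fixed open neighbourhood of $\theta$. Outside that neighbourhood, it holds for large $k$ by identifiability and compactness. Thus $\theta\in\bigcup_k\Theta_k$, and $\pi_\tau(\Theta_k)\to1$.

Applying (iii) on $\Theta_k$ to the prior $\pi_\tau(\cdot\mid\Theta_k)$ gives

$$
\liminf_n\Big\{\sup_\pi\mathcal I_{n,\epsilon}(\pi)-c_n\Big\}\ge\log\pi_\tau(\Theta_k).
$$

Letting $k\to\infty$ completes (i). By Step 4, every weak limit point $\pi$ of an asymptotically optimal sequence has $\mathrm{KL}(\pi\|\pi_\tau)=0$. Since $\Theta$ is compact, the sequence converges to $\pi_\tau$. ∎

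### Proof of Theorem 2

By C3, $W=W(\theta)$ is invertible. Let $z$ be a standard normal vector conditioned on $|z|\le b$, and let $\mathsf h_b$ be its differential entropy. Put $\eta=\theta+\epsilon(dW)^{-1/2}z$ and $R=\mathbb EP_\eta^n$. By (2),

$$
\mathrm{Dist}_n(R,P_\theta^n)^2\le\epsilon^2\{\mathbb E|z|^2/d+o(1)\}<\epsilon^2
$$

for large $n$. Data processing gives

$$
\mathrm{KL}(R\|M_\pi)\le\mathrm{KL}(\mathrm{Law}(\eta)\|\pi)=-\mathsf h_b-d\log\epsilon+\tfrac12\log\det(dW)-\log p(\theta)+o(1).
$$

Since $\mathsf h_b\to\frac d2\log(2\pi e)$ as $b\to\infty$, this proves the upper bound.

For the lower bound, take $g$ and $q$ from Lemma 6 with $\tau=0$. Put

$$
\beta(u)=(1+\delta|u|)^{-d-1},\qquad\varphi(y)=q(T_g(y,\theta))\,\beta(T_{g_0}(y,\theta)).
$$

By (18) and (20), any admissible sequence $R_n$ satisfies

$$
\liminf_nR_n\log\varphi\ge\log(1-\delta)-\tfrac d2\log(2\pi e)-K\delta,
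$$

with $K$ independent of $\delta$.

Let $X\sim P_\eta^n$, where $\eta=\theta+\epsilon h\in\Theta$. Since $n\epsilon^2\to\infty$, $T_g(X,\theta)\to B_gh$ in probability for each fixed $h$. By C3, $|h|\le|T_{g_0}(X,\theta)|+|T_{g_0}(X,\eta)|$, so

$$
\beta(T_{g_0}(X,\theta))\le\beta(h)\,\{1+|T_{g_0}(X,\eta)|\}^{d+1}.
$$

The last factor has uniformly bounded expectation, by Hoeffding's inequality. Thus $P_\eta^n\varphi$ is bounded by a constant multiple of the integrable function $\beta(h)$. The reverse Fatou lemma gives

$$
\limsup_n\epsilon^{-d}M_\pi\varphi\le p(\theta)\int q(B_gh)\,dh=\frac{p(\theta)}{|\det B_g|}\le\frac{p(\theta)}{(1-\delta)\rho_0(\theta)}.
$$

Apply (7) and let $\delta\to0$. ∎

### Proof of Theorem 3

Restricting the infimum preserves the lower bounds. It suffices to prove the inequality in (ii), which implies the upper bounds in (i) and (iii) by weak compactness.

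Let $\theta\sim\pi_n$, with $\pi_n\to\pi$, and let $X\sim P_\theta^n$. Let $\theta'$ be a Borel function of $\widehat P_X$ that minimises $\mathrm{Dist}_W(\widehat P_X,P_\eta)$ over $\eta\in\Theta$. Then $\|\mathrm{Dist}_W(P_{\theta'},P_\theta)\|_2\le2\zeta_n$. By identifiability and compactness, $\theta'-\theta\to0$ in probability, so the law $\pi_n'$ of $\theta'$ also converges to $\pi$.

Let $R'$ be any recording of precision $\epsilon'=\epsilon-2\zeta_n$. Draw $Y'\sim R'_{\theta'}$, and let $Y$ be a rearrangement of $Y'$ nearest to $X$, choosing uniformly among the optimal permutations. This defines a kernel from $X$ to $Y$ that does not involve $\theta$. Moreover,

$$
\|Y-X\|_n=\mathrm{Dist}_W(\widehat P_X,\widehat P_{Y'})\le\mathrm{Dist}_W(\widehat P_X,P_{\theta'})+\mathrm{Dist}_W(P_{\theta'},\widehat P_{Y'}).
$$

For each $\theta$, the right side has $L^2$ norm at most $\zeta_n+(\zeta_n+\epsilon')=\epsilon$.

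Given $\theta$, the sample $Y$ is exchangeable, so $\widehat P_Y=\widehat P_{Y'}$ is sufficient. Therefore $I(\theta;Y)\le I(\theta;Y')\le I(\theta';Y')$. The restricted infimum is thus at most $\mathcal I_{n,\epsilon'}(\pi_n')$. Since $\epsilon'/\epsilon\to1$, Theorem 1(ii) completes the proof. ∎

### Proof of Theorem 5

By homogeneity, $\rho_\tau=\sup_g|\det B_g|\{d/N_\tau(g)\}^d$, where $g$ ranges over the functions with $N_0(g)>0$.

(i) Each term in this supremum increases as $\tau\downarrow0$, so $\rho_\tau\uparrow\rho_0$. Monotone convergence gives the result.

(ii) In the same way, as $\tau\uparrow\infty$, $\tau^d\rho_\tau$ increases to

$$
\sup_g|\det B_g|\,\Big[d\big/\mathrm{tr}\{(\mathrm{Cov}\,g)^{1/2}\}\Big]^d,
$$

where terms with $\det B_g=0$ count as zero. Differentiability in quadratic mean gives $B_g=P(g\,\dot l^\top)$, where $\dot l$ is the score. If $I_F$ is singular, the supremum is zero. Otherwise, put $s=I_F^{-1/2}\dot l$. The nuclear norm bound for $P(gs^\top)$ in Lemma 2 shows that the supremum is at most $\sqrt{\det I_F}$. This value is approached as $g\to s$ in $L^2(P)$. Monotone convergence then gives $\pi_\tau\to\pi_J$.

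(iii) Fix $\tau>0$ and put $\epsilon'=1/(\tau\sqrt n)$. For large $n$,

$$
\mathcal I_{n,\epsilon'}(\pi_J)\le\mathcal I_{n,\epsilon}(\pi_J)\le\sup_\pi\mathcal I_{n,\epsilon}(\pi)\le\sup_\pi\mathcal I_{n,0}(\pi).
$$

By Theorem 4, the first term minus the last converges to

$$
\int\log\frac{\tau^d\rho_\tau}{\sqrt{\det I_F}}\,d\pi_J.\tag{24}
$$

At points of differentiability that are Lebesgue density points of $\Theta$, C3 gives $|B_{g_0}h|\ge|h|$ for all $h$. By the Cauchy–Binet formula, some $d\times d$ minor of $B_{g_0}$ then has modulus at least $\binom kd^{-1/2}$. Hence $\rho_\tau$ is bounded away from zero almost everywhere on $\Theta$, and (24) is finite. By (ii) and monotone convergence, (24) tends to zero as $\tau\to\infty$. ∎

### Proof of Theorem 6

(i) Let $\xi\sim N(0,1)$. Then

$$
B_g=\mathbb E[\xi g'(\sigma\xi)]=\sigma^{-1}\mathbb E[(\xi^2-1)g(\sigma\xi)].
$$

The Cauchy–Schwarz inequality gives $\|g'\|_2\ge|B_g|$ and $\mathrm{sd}(g)\ge\sigma|B_g|/\sqrt2$. Both are equalities for $g(x)=x^2$, which is approximated in $L^2$, together with its derivative, by test functions.

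(ii) Here $B_g=\{g(\theta)-P_\theta g\}/\theta$. Put $a=\tau\theta$. After rescaling and centring,

$$
\rho_\tau(\theta)=\sup_\gamma\frac{|\gamma(1)|}{a\|\gamma\|_2+\|\gamma'\|_2},
$$

where $\gamma$ ranges over the non-zero smooth functions on $[0,1]$ with integral zero. Such a function vanishes somewhere, so

$$
\gamma(1)^2\le2\|\gamma\|_2\|\gamma'\|_2\le\frac{(a\|\gamma\|_2+\|\gamma'\|_2)^2}{2a}.
$$

This is the upper bound. For the lower bound, let $\gamma$ be $e^{a(x-1)}$ minus its mean. Then $\gamma(1)\ge1-1/a$, $\|\gamma\|_2\le(2a)^{-1/2}$ and $\|\gamma'\|_2\le(a/2)^{1/2}$. ∎
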